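# Sharp Rank Bounds for Sparse Stochastic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse stochastic matrix factorization (SSMF) represents an $m$-by-$n$ stochastic matrix $V$ as a product $WH$ of stochastic matrices of inner dimension $r$, with at most $s_1$ nonzeros in each column of $W$ and at most $s_2$ in each column of $H$. We ask how large $r$ must be for the representation to be exact, and we determine its worst-case growth rate in $n$ for all sparsity levels. If $s_2<m\le s_1s_2$, the rate is the parameter count $(m-s_2)/(s_1-1)$, except in an explicit window of levels, where we find the rank exactly. Generic matrices have the same rate, although nonnegativity can delay its onset until $n$ is exponential in $m$. For data of nonnegative rank $\rho$ there is a threshold. If $s_1s_2\ge\rho m$, then $r=\lceil\rho m/s_1\rceil$ always suffices. If $(s_1+\rho-1)s_2<\rho m$, then generically $r$ grows linearly in $n$.

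**Keywords.** Stochastic matrix factorization, sparsity, maximal rank, transportation problem, Ramsey theory

**AMS subject classifications.** 15A23, 15B51, 90C08, 05D10

## 1 Introduction

Nonnegative matrix factorization [5] and probabilistic latent semantic analysis [3] describe data as mixtures of nonnegative components. The description is easier to interpret when each component involves few features and each data point involves few components. Xiao, Bai and Ching [14] imposed both requirements in their sparse stochastic matrix factorization (SSMF). They gave a convergent algorithm for a prescribed rank and prescribed sparsity levels, and they left the choice of these levels open.

In this paper, we ask what the sparsity levels cost in rank. Let $V\in\mathbb R^{m\times n}$ be column stochastic. Its *sparse rank* $\mathrm{sr}(V)=\mathrm{sr}_{s_1,s_2}(V)$ is the least $r$ such that
$$
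V=WH,\qquad \|W(:,i)\|_0\le s_1,\qquad \|H(:,j)\|_0\le s_2\quad\text{for all } i,j, \tag{1.1}
$$
with stochastic $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$. This is the least rank at which the residual minimized in [14] can vanish. We call the columns of $W$ *atoms*, and we let $R(m,n)$ be the largest sparse rank of an $m\times n$ stochastic matrix.

A column of $WH$ has at most $s_1s_2$ nonzeros, and any column can be cut into $\lceil m/s_1\rceil$ atoms. Hence $R(m,n)$ is finite exactly when $s_1s_2\ge m$. If $s_2\ge m$, then $W=I_m$ gives $R(m,n)\le m$. These observations settle the case $s_1=1$, so we assume throughout that
$$2\le s_1\le m,\qquad s_1s_2\ge m.$$

Several related problems have been studied. Gillis [2] and Krone and Kubjas [4] related the zeros of nonnegative factors to uniqueness. Nadisic et al. [7] and Blum et al. [1] considered sparse representations, exact and approximate respectively, whose atoms are chosen from the data. Rubinstein et al. [11] proposed learning signed dictionaries with sparse atoms.

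The closest work is that of Sitharam, Tarifi and Wang [12], who allow arbitrary signs and dense atoms ($s_1=m$). They showed that generic data need $n(m-s_2)/(m-1)$ atoms, and they gave a construction of this size for random data. Their method solves incidence equations and controls neither the signs nor the supports of the atoms. To our knowledge, no sharp bound was known for (1.1).

We first treat arbitrary data with $s_2<m$. Put
$$\theta=\frac{m-s_2}{s_1-1}.$$
Theorem 3.5 shows that $R(m,n)=\theta n+O_m(\log n)$, unless $s_1(s_2-1)+1<m<s_1s_2$. Inside this window the parameter count can fail, and we compute $R(m,n)$ exactly. Outside it, the error term is at most $m+1$ whenever $s_1\le m/2$. For dense atoms, in contrast, the error term can be exponential in $m$ (Proposition 3.6).

We then treat data of nonnegative rank $\rho$, which is the case relevant to the range $r<\min\{m,n\}$ used in [14]. Theorems 3.8 and 3.9 locate a threshold at $s_1s_2\approx\rho m$. Above it, the sparse rank is at most $\lceil\rho m/s_1\rceil$ for every $n$. Below it, the generic sparse rank is linear in $n$. We find the slope when $m/s_1$ is a fixed integer and $n=o(m)$.

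The proofs use three known ideas. Lemma 2.3 is a form of the tropical Cramer rule and its relation to transportation problems [10, 13]; see also [9, Section 12]. Our schedules come from McNaughton's wrap-around rule [6]. Lemma 3.3 strengthens a Ramsey-type theorem of Pór [8]. We prove each of them in the form needed.

We write $[n]=\{1,\dots,n\}$, and $\mathcal P_m$ is the probability simplex in $\mathbb R^m$. The number of nonzero entries of a vector or matrix is $\|\cdot\|_0$. Inequalities between matrices are entrywise.

Section 2 presents an elimination algorithm that produces exact sparse factorizations. Section 3 proves the rank bounds, Section 4 gives examples, and Section 5 lists the remaining questions.

## 2 A column-wise elimination algorithm

In this section, we show how one atom can create zeros in several columns at once, and we build an algorithm from this step.

### 2.1 Preliminaries

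**Definition 2.1.** A stochastic matrix is *generic* if its entries outside the last row are algebraically independent over $\mathbb Q$. A product $AB$ of stochastic matrices $A\in\mathbb R^{m\times\rho}$ and $B\in\mathbb R^{\rho\times n}$ is a *generic product* if the entries of $A$ and $B$ outside their last rows are jointly algebraically independent.

Almost every stochastic matrix is generic, and almost every pair $(A,B)$ gives a generic product.

**Lemma 2.2.** The value $\mathrm{sr}(V)$ is unchanged if the factors in (1.1) are only required to be nonnegative. For each $r$, the stochastic matrices with $\mathrm{sr}(V)\le r$ form a closed set.

*Proof.* Given nonnegative factors, delete the zero columns of $W$, normalize the others, and adjust the rows of $H$ accordingly. Then $\mathbf 1^TH=\mathbf 1^TWH=\mathbf 1^T$. Since unused atoms may be added, the set in the second claim is the image of a compact set under $(W,H)\mapsto WH$. ∎

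We may therefore define $\mathrm{sr}$ for every nonnegative matrix, using nonnegative factors. Positive column scalings and zero columns do not affect it.

**Lemma 2.3.** Let $X\in\mathbb R^{a\times p}$ be nonnegative, and let $z_1,\dots,z_p$ be positive integers with $\sum_j(z_j-1)\le a-1$. Then there are $w\in\mathcal P_a$ and $h\ge0$ such that $X-wh^T$ is nonnegative and has at least $z_j$ zeros in column $j$, for every $j$.

*Proof.* After increasing $z_1$, we may assume that $\sum_j(z_j-1)=a-1$. First let $X>0$, and consider the transportation problem
$$
\min_{\pi\ge0}\ \sum_{l,j}\pi_{lj}\log x_{lj}\quad\text{s.t.}\quad \sum_j\pi_{lj}=1,\qquad \sum_l\pi_{lj}=z_j-1+\frac1p .
$$
Both sets of marginals sum to $a$, so an optimal $\pi$ exists. By duality, there are $\alpha_l,\beta_j$ with $\alpha_l+\beta_j\le\log x_{lj}$, and equality holds whenever $\pi_{lj}>0$. Column $j$ of $\pi$ has entries at most $1$ and sum greater than $z_j-1$, so it has at least $z_j$ positive entries. Take $w_l=\exp\alpha_l$ and $h_j=\exp\beta_j$, and rescale the pair so that $w\in\mathcal P_a$.

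For general $X$, apply this to $X+\varepsilon\mathbf 1\mathbf 1^T$. The vectors $h$ stay bounded as $\varepsilon\downarrow0$, and a convergent subsequence gives the result. ∎

### 2.2 Reformulation

By Lemma 2.2, solving (1.1) amounts to writing $V$ as a sum of $r$ nonnegative rank-one terms. Each term may occupy at most $s_1$ rows, and each column may meet at most $s_2$ terms. We subtract such terms one at a time, prescribing the number $z_{ij}$ of zeros that term $i$ creates in column $j$.

Let $Z=(z_{ij})$ be a nonnegative integer $q\times n$ matrix without zero rows, and put $J_i=\{j: z_{ij}>0\}$. We call $Z$ a *schedule* if, for every $i$,
$$
\sum_{j\in J_i}(z_{ij}-1)\le s_1-1,\qquad \sum_{j\in J_i}\sum_{i'<i}z_{i'j}\le m-s_1. \tag{2.1}
$$

**Algorithm 1** (Column-wise elimination).

- **Step 0.** Given $V\ge0$ and a schedule $Z$, set $S:=V$ and $i:=1$. No entry is marked.
- **Step 1.** If $i>q$, stop. Otherwise choose a set $I_i$ of $s_1$ rows such that $S(I_i,J_i)$ contains no marked entry.
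- **Step 2.** Apply Lemma 2.3 to $S(I_i,J_i)$ and $(z_{ij})_{j\in J_i}$. Extend the resulting vectors by zeros to $w_i\in\mathbb R^m$ and $h_i\in\mathbb R^n$, and set $S:=S-w_ih_i^T$.
- **Step 3.** For each $j\in J_i$, mark exactly $z_{ij}$ zeros of $S(I_i,j)$. Increase $i$ by one and return to Step 1.

We record three facts for later use.

- The second inequality in (2.1) makes Step 1 possible, and the first makes Step 2 possible. Marked entries are never changed. Thus the output satisfies
$$
V=\sum_{i=1}^qw_ih_i^T+S,\qquad S\ge0,\qquad \|S(:,j)\|_0\le m-\sum_iz_{ij}, \tag{2.2}
$$
where $\|w_i\|_0\le s_1$ and $h_i$ is supported in $J_i$.

- Up to $s_1$ entries in a column of $S$ can be covered by one *private* atom, used by that column alone. A single entry can instead be covered by one of the $m$ unit vectors, which all columns share.

- For integers $1\le e\le b$, the *wrap-around array* with parameters $(e,b)$ and $n$ columns is
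$$
g_{ij}=\mathrm{length}\big(((i-1)b,\,ib]\cap((j-1)e,\,je]\big),\qquad i\in[\lceil ne/b\rceil],\ j\in[n]. \tag{2.3}
$$
Its row sums are at most $b$, and its column sums equal $e$. Column $j$ has $c_j\in\{1,2\}$ positive entries, in consecutive rows. Among the columns that meet row $i$, at most one also meets an earlier row, and its entry there is at most $e-1$.

## 3 Rank analysis

In this section, we first prove a counting lemma. We then treat dense atoms, for which the second inequality in (2.1) is too restrictive. Finally, we derive the rank bounds for arbitrary data and for low-rank data.

### 3.1 A parameter count

**Lemma 3.1.** Let $X$ be a generic $a\times p$ stochastic matrix, and let $X=DC$ with real factors. Then
$$\sum_i\max\{\|D(:,i)\|_0-1,0\}+\|C\|_0\ge ap.$$
In particular, if $D$ has $q$ columns with at most $\sigma$ nonzeros each, then $q(\sigma-1)+\|C\|_0\ge ap$.

*Proof.* Choose a real diagonal matrix $\Lambda$ whose diagonal entries are algebraically independent over $\mathbb Q(X)$. Both $X$ and $\Lambda$ can be recovered rationally from $X\Lambda$, so $\mathbb Q(X\Lambda)$ has transcendence degree $ap$. In $X\Lambda=D(C\Lambda)$, rescale each nonzero column of $D$ to have an entry equal to $1$, and compensate in the second factor. The remaining nonzero entries of the two factors generate a field containing $\mathbb Q(X\Lambda)$. ∎

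### 3.2 Dense atoms

Throughout this subsection, $1\le d\le a-2$. For a positive vector $t\in\mathbb R^a$, put $\tau_l(t)=t(l+1)/t(l)$. Following [8], we call a sequence of positive vectors *$Q$-increasing* if $\tau_l(t_{j+1})\ge Q\,\tau_l(t_j)$ for all $j$ and all $l\in[a-1]$.

**Lemma 3.2.** Let the columns of $T=[t_1,\dots,t_{a-1}]$ be $2^a$-increasing. Then there are $d$ nonnegative vectors such that each $t_j$ is a nonnegative combination of at most $a-d$ vectors, chosen from these and the unit vectors.

*Proof.* Reverse the columns, so that $\tau_l(t_j)\ge2^a\tau_l(t_{j+1})$. For $i\in[d]$ and $l\in[a-1]$, put
$$j(i,l)=\left\lceil\frac{(i-1)(a-1)+l}{d}\right\rceil,\qquad J_i=\{j(i,l):l\in[a-1]\}.$$
For $j\in J_i$, the set $\{l:j(i,l)=j\}$ is an interval $\{l_0,\dots,l_1\}$. Its size is the entry $g_{ij}$ of (2.3) with parameters $(d,a-1)$. Define
$$I_{ij}=\{l_0,\dots,l_1+1\},\qquad E_i=\{(l,j):j\in J_i,\ l\in I_{ij}\}.$$

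The bipartite graph with edge set $E_i$ on the rows $[a]$ and the columns $J_i$ is connected and has $a-1+|J_i|$ edges. It is therefore a spanning tree. The sets $E_i$ are also pairwise disjoint. Indeed, if $j\in J_i\cap J_{i+1}$, then $I_{ij}$ is a final segment of $[a]$, $I_{i+1,j}$ is an initial segment, and their sizes add up to $d+2\le a$.

Choose $w_i>0$ with $\tau_l(w_i)=\tau_l(t_{j(i,l)})$ for all $l$. For $j\in J_i$, the quotient $w_i(l)/t_j(l)$ is constant on $I_{ij}$. It grows by a factor of at least $2^a$ at each step before $I_{ij}$, and it falls by such a factor at each step afterwards. Hence there is a rank-one matrix $M_i$, positive on $[a]\times J_i$ and zero elsewhere, with $M_i=T$ on $E_i$ and $M_i\le2^{-a}T$ outside $E_i$.

We now correct for the overlap of these matrices. Let $E=\bigcup_iE_i$ and $x\in[1/2,1]^E$. Since $E_i$ is a tree, there is a unique rank-one matrix $M_i(x)$ that has the same support as $M_i$ and equals $x_{lj}T_{lj}$ on $E_i$. It depends continuously on $x$.

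For $j\in J_i$, the quotient $M_i(x)_{lj}/(M_i)_{lj}$ is an alternating product of coordinates of $x$ along the tree path from row $l$ to column $j$. This product has at most $a-1$ denominators, so it is at most $2^{a-1}$. Thus
$$M_i(x)\le T/2\quad\text{outside }E_i. \tag{3.1}$$
Define $x'$ by
$$x'_{lj}=1-\sum_{i'\ne i}\frac{M_{i'}(x)_{lj}}{T_{lj}},\qquad (l,j)\in E_i.$$
The sum has at most one nonzero term. By (3.1), the map $x\mapsto x'$ sends $[1/2,1]^E$ into itself, so Brouwer's theorem gives a fixed point $x$.

At this point, $S=T-\sum_iM_i(x)$ vanishes on $E$. It is nonnegative elsewhere by (3.1), since each column meets at most two terms. Column $j$ meets $c_j$ terms and has $d+c_j$ positions in $E$. It therefore needs at most $c_j+(a-d-c_j)=a-d$ vectors. ∎

Pór [8, Theorem 1.3] proved that every sufficiently long sequence in general position has a long subsequence that becomes $Q$-increasing after an invertible linear map. We need two further properties: the inverse map must be nonnegative, and it must be determined by a bounded number of other terms.

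**Lemma 3.3.** There are an integer $K=K(a)$ and a rule assigning a nonnegative $a\times a$ matrix $D(\omega)$ to each $2a$-tuple $\omega$ of vectors in $\mathbb R^a$, with the following property. Take $K$ positive vectors, any $a$ of which are linearly independent. Then among them are $2a$ distinct vectors forming a tuple $\omega$, and $a-1$ further vectors of the form
$$D(\omega)t_1,\ \dots,\ D(\omega)t_{a-1},$$
where $t_1,\dots,t_{a-1}$ is $2^a$-increasing.

*Proof.* Put $Q=2^{a+2}$ and order the vectors arbitrarily. Each subsequence below can be made as long as required by taking $K$ large.

*Step 1: large cross ratios.* By Ramsey's theorem, pass to a subsequence in which the determinants of all increasing $a$-tuples have the same sign. Replace $\det$ by $-\det$ if necessary, so that this sign is positive.

For $l\in[a-1]$, write an increasing $(a+2)$-tuple as $(y_1,\dots,y_{l-1},p,x,x',q,z_{l+2},\dots,z_a)$, and put
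$$[u,v]=\det(y_1,\dots,y_{l-1},u,v,z_{l+2},\dots,z_a),\qquad \chi_l=\frac{[p,x']}{[p,x]}\cdot\frac{[x,q]}{[x',q]}.$$
Color the tuple by the set $\{l:\chi_l\ge Q\}$, and pass to a monochromatic subsequence. We claim that its color is $[a-1]$.

Fix $l$. Take the first $l-1$ terms as the $y$'s and the last $a-l-1$ terms as the $z$'s. Let $x_1,\dots,x_L$ be the other terms, where $L\ge2Q+3$. The bracket is a determinant on a two-dimensional quotient space, and the functional $[x_1,\cdot]+[\cdot,x_L]$ is positive on every $x_i$. Scaling the $x_i$ so that this functional equals $1$ does not change $\chi_l$. After this scaling, $[x_i,x_j]=\xi_j-\xi_i$ for some $\xi_1<\dots<\xi_L$, and both factors of $\chi_l$ exceed $1$.

Let $\Delta=\xi_{L-1}-\xi_2$, and choose $2\le i\le L-2$ with $\xi_{i+1}-\xi_i\le\Delta/(L-3)$. If $\xi_{L-1}-\xi_i\ge\Delta/2$, take $(p,x,x',q)=(x_i,x_{i+1},x_{L-1},x_L)$. Otherwise $\xi_i-\xi_2>\Delta/2$, and we take $(x_1,x_2,x_i,x_{i+1})$. In both cases the four terms are distinct, and one factor of $\chi_l$ is at least $(L-3)/2\ge Q$. This proves the claim.

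*Step 2: new coordinates.* Now let $y_1,\dots,y_{a-1}$ be the first terms of the subsequence and $z_2,\dots,z_a$ the last. Define a linear map $\Phi$ by
$$(\Phi x)(l)=\det(y_1,\dots,y_{l-1},x,z_{l+1},\dots,z_a),\qquad l\in[a].$$
The matrix $\Phi[y_1,\dots,y_{a-1},z_a]$ is triangular with nonzero diagonal, so $\Phi$ is invertible. The images $u_j$ of the intermediate terms are positive. If $x$ precedes $x'$, then $\tau_l(\Phi x')/\tau_l(\Phi x)$ equals $\chi_l$ with $p=y_l$ and $q=z_{l+1}$. Hence $(u_j)$ is $Q$-increasing.

*Step 3: a cone on which $\Phi^{-1}$ is nonnegative.* For each row $c$ of $\Phi^{-1}$, let $\lambda_c(j)$ be the least $l$ that maximizes $|c_l|u_j(l)$. Since $(u_j)$ is $Q$-increasing, $\lambda_c(j)$ is nondecreasing in $j$, as in [8, Lemma 2.1]. The indices $\lambda_c(j)$ therefore change at most $a(a-1)$ times in total. Choose $a+3$ consecutive terms on which all of them are constant, and renumber these terms $u_{-1},u_0,\dots,u_{a+1}$. Put
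$$\alpha_l=\tau_l(u_0),\qquad\beta_l=\tau_l(u_a),\qquad \mathcal K=\{u\ge0:\ \alpha_lu(l)\le u(l+1)\le\beta_lu(l),\ l\in[a-1]\}.$$

Every nonzero $u\in\mathcal K$ is positive. Fix a row $c$, with constant index $\lambda$. For $l>\lambda$,
$$\frac{|c_l|u(l)}{|c_\lambda|u(\lambda)}\le\frac{|c_l|u_a(l)}{|c_\lambda|u_a(\lambda)}\le\frac1Q\cdot\frac{|c_l|u_{a+1}(l)}{|c_\lambda|u_{a+1}(\lambda)}\le\frac1Q.$$
For $l<\lambda$, the same bound follows by using $u_0$ and $u_{-1}$. Since $Q\ge a$, the number $cu$ has the sign of $c_\lambda$. This sign is positive, because $u_0\in\mathcal K$ and $\Phi^{-1}u_0$ is one of the given positive vectors. Thus $\Phi^{-1}u\ge0$ for all $u\in\mathcal K$.

*Step 4: a nonnegative basis.* Let $N$ have entries $N_{l+1,l}=\alpha_l$ and $N_{l,l+1}=1/\beta_l$, and zeros elsewhere. For $j\in[a-1]$, we have $Nu_j\le(2/Q)u_j\le u_j/2$. Hence the spectral radius of $N$ is at most $1/2$, and $(I-N)^{-1}\ge0$. Each column $u$ of $(I-N)^{-1}$ satisfies $u\ge Nu$, and so it lies in $\mathcal K$. Therefore
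$$D=\Phi^{-1}(I-N)^{-1}\ge0.$$
The vectors $t_j=(I-N)u_j$ satisfy $u_j/2\le t_j\le u_j$, so they are $(Q/4)$-increasing. Moreover, $Dt_j=\Phi^{-1}u_j$ is one of the given vectors.

The matrix $D$ depends only on
$$\omega=(y_1,\dots,y_{a-1},z_2,\dots,z_a,\Phi^{-1}u_0,\Phi^{-1}u_a),$$
which also determines the sign chosen in Step 1. We define $D(\omega)$ by these formulas whenever they yield a nonnegative matrix, and we set $D(\omega)=I$ otherwise. ∎

**Proposition 3.4.** There is a constant $C_a$ such that every nonnegative $a\times n$ matrix $X$ satisfies
$$\mathrm{sr}_{a,a-d}(X)\le\frac{dn}{a-1}+C_a\log(n+1).$$

*Proof.* By Lemma 2.2, we may assume that the columns are positive and that any $a$ of them are linearly independent. We represent the columns in rounds.

Suppose that $\nu\ge K$ columns remain. Call $(\omega,G)$ *good* if $\omega$ is a $2a$-tuple of these columns and $G$ is a set of $a-1$ further ones, as in Lemma 3.3. Every $K$ columns contain a good pair. By double counting, the number of good pairs is at least
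$$\binom{\nu}{3a-1}\Big/\binom{K}{3a-1}\ge\eta\,\nu^{3a-1},\qquad \eta=K^{-(3a-1)}.$$
Hence some $\omega$ forms a good pair with at least $\eta\nu^{a-1}$ sets $G$.

Take a maximal family of disjoint sets among these, and let $U$ be its union. Each of the sets meets $U$, and each column lies in at most $\nu^{a-2}$ of them. Thus $|U|\ge\eta\nu$. Apply Lemma 3.2 to each member of the family and multiply by $D(\omega)$. This represents the columns in $U$ with $d|U|/(a-1)$ atoms, together with the $a$ columns of $D(\omega)$.

After at most $1+\eta^{-1}\log n$ rounds, fewer than $K$ columns remain. We use each of these as its own atom. ∎

### 3.3 The maximal sparse rank

Let $s_2<m$, and write
$$m-s_2=k(s_1-1)+e,\qquad 0\le e<s_1-1. \tag{3.2}$$
The condition $s_1s_2\ge m$ is equivalent to $s_2(s_1-1)\ge m-s_2$. It gives $s_2\ge k$, and $s_2\ge k+1$ if $e>0$. We call the levels *exceptional* if $e>0$ and $s_2=k+1$. This is equivalent to $s_1(s_2-1)+1<m<s_1s_2$.

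**Theorem 3.5.** Let $s_2<m$, and let $V$ be a generic $m\times n$ stochastic matrix.

(a) If the levels are exceptional, then
$$\mathrm{sr}(V)=R(m,n)=kn+\left\lceil\frac{n}{\lfloor(s_1-1)/e\rfloor}\right\rceil .$$

(b) If they are not exceptional and $s_1\le\max\{s_2,\,m-s_2+1\}$, then
$$\theta n\le\mathrm{sr}(V)\le R(m,n)\le\lceil\theta n\rceil+m.$$

(c) In all remaining cases, there is a constant $C$ depending only on $m$ such that
$$\theta n\le\mathrm{sr}(V)\le R(m,n)\le\theta n+C\log(n+1).$$

*Proof.* For any factorization (1.1) of $V$, Lemma 3.1 gives $r(s_1-1)+ns_2\ge mn$. Hence $\mathrm{sr}(V)\ge\theta n$ in every case. The constructions below apply to arbitrary stochastic matrices.

(a) Put $p_0=\lfloor(s_1-1)/e\rfloor$, and split the columns into $\lceil n/p_0\rceil$ groups $J_i$ of size at most $p_0$. Setting $z_{ij}=e+1$ for $j\in J_i$ gives a schedule. By (2.2), each column of $S$ has at most $m-e-1=ks_1$ nonzeros, which $k$ private atoms cover. Each column then uses at most $k+1=s_2$ atoms. This proves the upper bound.

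For the lower bound, take a factorization of $V$, and join atom $i$ to column $j$ when $H_{ij}\ne0$. Consider a connected component with $p\ge1$ columns and $q$ atoms. It has at least $p+q-1$ edges and at most $p(k+1)$, so $q\le kp+1$. Lemma 3.1, applied to these $p$ columns, gives
$$q(s_1-1)\ge p(m-s_2)=kp(s_1-1)+pe.$$
Since $e>0$, it follows that $q=kp+1$ and $pe\le s_1-1$. There are thus at least $\lceil n/p_0\rceil$ such components, and summing over them gives the claim.

(b) If $e=0$, use the empty schedule and put $c_j=0$. If $e>0$, take the array (2.3) with parameters $(e,s_1-1)$. Set $z_{ij}=g_{ij}+1$ when $g_{ij}>0$, and $z_{ij}=0$ otherwise.

The first inequality in (2.1) holds, and the left side of the second is at most $e$. If $k\ge1$, then $m-s_1=(k-1)(s_1-1)+e+s_2-1\ge e$. If $k=0$, then $s_1>m-s_2+1$, so the hypothesis gives $s_1\le s_2$, and again $m-s_1\ge e$. Hence $Z$ is a schedule.

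By (2.2), column $j$ of $S$ has at most
$$m-e-c_j=ks_1+(s_2-k-c_j)$$
nonzeros. Here $s_2-k-c_j\ge0$, because the levels are not exceptional. Cover these entries by $k$ private atoms and $s_2-k-c_j$ unit vectors. Each column uses at most $s_2$ atoms, and the total number of atoms is at most
$$\lceil ne/(s_1-1)\rceil+kn+m=\lceil\theta n\rceil+m.$$

(c) Here $1\le m-s_2\le s_1-2$. Apply Proposition 3.4 to the first $s_1$ rows, with $a=s_1$ and $d=m-s_2$, and cover the other rows by unit vectors. Each column uses at most $(s_1-d)+(m-s_1)=s_2$ atoms, and $d/(a-1)=\theta$. ∎

The error term in (c) cannot be replaced by a polynomial in $m$, as the next result shows.

**Proposition 3.6.** Let $(s_1,s_2)=(m,2)$, where $m$ is odd and sufficiently large. If $n\le\exp(m/1500)$, then $R(m,n)=n$. In this range, therefore, $R(m,n)-\theta n=n/(m-1)$.

*Proof.* Taking $W=V$ gives $R(m,n)\le n$. For the reverse inequality, write $m=2\mu-1$, and let $x_1,\dots,x_n$ be independent standard Gaussian vectors in $\mathbb R^m$. Almost surely, each difference $x_j-x_{j'}$ with $j\ne j'$ has distinct entries. Let $L(j,j')$ be the set of positions of its $\mu$ smallest entries. We claim that, with positive probability,
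$$|L(j,j')\cap L(j,j'')|\ge2\quad\text{whenever }j\notin\{j',j''\}. \tag{3.3}$$

This is clear if $j'=j''$. For three distinct indices, Hoeffding's inequality shows that the following hold with probability at least $1-3\exp(-m/450)$: the vector $x_j$ is the smallest of the three in at least $0.3m$ positions, and each of $x_j-x_{j'}$ and $x_j-x_{j''}$ is negative in at most $0.55m$ positions. Each set $L$ then omits at most $0.05m$ negative positions, so the intersection has size at least $0.2m$. A union bound over fewer than $n^3$ triples proves the claim.

Fix vectors satisfying (3.3), and put $v_{lj}=\exp(\lambda x_j(l))$. Choose $\lambda$ so large that any two entries of each $\lambda(x_j-x_{j'})$ differ by more than $\log4$. Suppose that $V=WH$, with nonnegative factors and at most two nonzeros in each column of $H$.

Assign to each position $(l,j)$ an *owner* $i$ with $W_{li}H_{ij}\ge v_{lj}/2$. This splits the rows of column $j$ into at most two parts with different owners. Exactly one of them, the *large part* $P_j$, has size at least $\mu$.

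If atom $i$ owns both $(l,j)$ and $(l',j')$, where $j\ne j'$, then
$$v_{lj}v_{l'j'}\le4W_{li}H_{ij}W_{l'i}H_{ij'}\le4v_{l'j}v_{lj'}.$$
By the choice of $\lambda$, this gives $(x_j-x_{j'})(l)\le(x_j-x_{j'})(l')$. We draw two conclusions.

1. Two parts with the same owner share at most one row. Since $3(\mu-1)-3>m$, no atom owns three parts of size at least $\mu-1$.
2. A part of column $j$ with the same owner as $P_{j'}$, where $j'\ne j$, is contained in $L(j,j')$. This holds because $P_{j'}$ meets $L(j,j')$.

Let $r_0,r_1,r_2$ be the numbers of atoms that own zero, one and two large parts. Then $r_1+2r_2=n$. If $P_j$ and $P_{j'}$ have the same owner, conclusion 2 gives $P_j=L(j,j')$, so the other part of column $j$ has size $\mu-1$. Its owner cannot own a large part $P_{j''}$. Otherwise conclusion 2 would give $[m]\setminus L(j,j')\subset L(j,j'')$, contrary to (3.3).

Thus $2r_2$ parts of size $\mu-1$ belong to atoms that own no large part. Conclusion 1 gives $r_0\ge r_2$, and hence $r=r_0+r_1+r_2\ge n$. Normalizing the columns of $V$ completes the proof. ∎

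**Remark 3.7.** The rate in Theorem 3.5(a) exceeds $\theta$ exactly when $e$ does not divide $s_1-1$. The term $m$ in (b) has the correct order when $\theta\le1/2$. Indeed, let $n\ge m$ and $V=[I_m,V']$ with $V'$ generic. Every unit vector must be an atom, so Lemma 3.1 applied to $V'$ gives $\mathrm{sr}(V)\ge m+\theta(n-m)$.

### 3.4 Data of low nonnegative rank

Let $2\le\rho\le\min\{m,n\}$. By the normalization in Lemma 2.2, a stochastic matrix of nonnegative rank at most $\rho$ has the form $V=AB$, with stochastic $A\in\mathbb R^{m\times\rho}$ and $B\in\mathbb R^{\rho\times n}$. We assume no sparsity of $A$ or $B$.

**Theorem 3.8.** If $s_1s_2\ge\rho m$, then every such $V$ satisfies
$$\mathrm{sr}(V)\le\lceil\rho m/s_1\rceil.$$
For every $s_2$, a generic product satisfies $\mathrm{sr}(V)\ge\rho m/(s_1+\rho-1)$.

*Proof.* Write $m=k's_1+e'$ with $0\le e'<s_1$, so that $k'\ge1$. We apply Algorithm 1 to $A$. If $e'=0$, use the empty schedule. Otherwise take $z_{ij}=g_{ij}$, where $g$ is the array (2.3) with parameters $(e',s_1)$ and $\rho$ columns. This is a schedule, since its row sums are at most $s_1$ and $e'-1\le m-s_1$.

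Each column of $S$ has at most $k's_1$ nonzeros and is covered by $k'$ private atoms. Hence $A=WC$ with $C\ge0$, and the number of atoms is at most
$$\lceil\rho e'/s_1\rceil+\rho k'=\lceil\rho m/s_1\rceil\le s_2.$$
Therefore $V=W(CB)$ meets both sparsity constraints.

For a generic product, $B$ has a right inverse $B^+$. If $V=WH$, then $A=W(HB^+)$, and Lemma 3.1 gives $r(s_1-1)+r\rho\ge\rho m$. ∎

**Theorem 3.9.** Let $V=AB$ be a generic product.

(a) If $(s_1+\rho-1)s_2<\rho m$, then $\mathrm{sr}(V)\ge n/(s_1-1)$.

(b) For every $p\in[n]$,
$$\mathrm{sr}(V)\ge\frac{p\,(\rho m-s_1s_2-\rho ps_2)}{(\rho-1)s_1}.$$

(c) Suppose that $m=\kappa s_1$ for an integer $\kappa$, and that $\kappa\le s_2<\kappa\rho$. Then every product $AB$, generic or not, satisfies
$$\mathrm{sr}(AB)\le\frac{\kappa\rho-s_2}{\rho-1}\,n+\kappa\rho+C_\rho\log(n+1),$$
where $C_\rho$ depends only on $\rho$. Consequently, if $\rho,\kappa,s_2$ are fixed, $n\to\infty$ and $n/m\to0$, then
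$$\frac{\mathrm{sr}(V)}{n}\longrightarrow\frac{\kappa\rho-s_2}{\rho-1}.$$

*Proof.* Let $V=WH$ be a factorization (1.1).

(a) By Lemma 3.1 and the hypothesis, the span of $s_2$ atoms cannot contain the range of $A$. Hence, for each $j$, the set
$$\{y\in\mathbb R^\rho:\ Ay\text{ lies in the span of the atoms used by column }j\}$$
is a proper subspace. It is defined over $\mathbb Q(A,W)$ and contains $B(:,j)$. Since also $\mathbf 1^TB(:,j)=1$, this column has transcendence degree at most $\rho-2$ over $\mathbb Q(A,W)$. Counting transcendence degrees over $\mathbb Q(A)$ gives
$$n(\rho-1)\le r(s_1-1)+n(\rho-2),$$
which is the claim.

(b) Keep only the first $p$ columns of $B$ and $H$. For each row $l$, let $I_l$ be the support of $W(l,:)$, and put
$$Y_l=\{y\in\mathbb R^{1\times\rho}:\ yB\text{ lies in the row space of }H(I_l,:)\}.$$
This subspace is defined over $\mathbb Q(B,H)$ and contains $A(l,:)$. Call row $l$ *deficient* if $Y_l$ is proper. Suppose that $f$ of the first $m-1$ rows are deficient. Counting transcendence degrees over $\mathbb Q(B)$ gives
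$$\rho(m-1)\le p(s_2-1)+\rho(m-1)-f.$$
Including the last row, at most $p(s_2-1)+1\le ps_2$ rows are deficient.

For every other row, $B=D_lH(I_l,:)$ for some real matrix $D_l$ with $\rho$ rows. Lemma 3.1 gives
$$|I_l|(\rho-1)+\|H(I_l,:)\|_0\ge\rho p.$$
Each atom belongs to at most $s_1$ of the sets $I_l$. Summing over these rows yields
$$s_1\big(r(\rho-1)+ps_2\big)\ge(m-ps_2)\rho p,$$
and (b) follows.

(c) Split the rows into $\kappa$ blocks of size $s_1$, and write $A=A_1+\dots+A_\kappa$ with $A_c$ supported in block $c$. Write $s_2=\sigma_1+\dots+\sigma_\kappa$, where $1\le\sigma_c\le\rho$ and at most one $\sigma_c$ lies outside $\{1,\rho\}$.

For each $c$, choose a nonnegative factorization $B=D_cH_c$ with at most $\sigma_c$ nonzeros in each column of $H_c$. Inner dimension $n$ suffices if $\sigma_c=1$, and $\rho$ suffices if $\sigma_c=\rho$. In the remaining case, Proposition 3.4 gives inner dimension at most $n(\rho-\sigma_c)/(\rho-1)+C_\rho\log(n+1)$.

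Then $AB=\sum_c(A_cD_c)H_c$ meets both sparsity constraints, and adding the inner dimensions proves the upper bound. The limit follows from this bound and from (b) with $p=n$. ∎

**Remark 3.10.** If $s_1s_2\ge\rho m$ and $s_1\ge\rho\sqrt m$, Theorem 3.8 determines the sparse rank of a generic product to within one. If instead $s_1s_2\le(1-\varepsilon)\rho m$, Theorem 3.9(b) gives
$$\mathrm{sr}(V)\ge\frac{\varepsilon m}{2s_1}\min\left\{n,\left\lfloor\frac{\varepsilon m}{2s_2}\right\rfloor\right\}.$$
For fixed $\varepsilon$ and $\rho$, and $s_1$ large, this is at least a constant multiple of $\min\{m,n\}$.

## 4 Numerical examples

In this section, we illustrate the results with exact calculations that can be checked by hand.

**Example 4.1.** Let $m=5$, $n=2$ and $(s_1,s_2)=(3,2)$. Theorem 3.5(a) gives $R(5,2)=3$. For the matrix below, one elimination step on the first three rows creates two zeros in each column, and two private atoms cover the rest:
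$$
\frac1{10}\begin{bmatrix}1&2\\2&2\\3&1\\2&2\\2&3\end{bmatrix}
=\begin{bmatrix}1/4&0&1/6\\1/2&0&0\\1/4&1/3&0\\0&1/3&1/3\\0&1/3&1/2\end{bmatrix}
\begin{bmatrix}2/5&2/5\\3/5&0\\0&3/5\end{bmatrix}.
$$

**Example 4.2.** The table compares the parameter count with the true rate for $m=10$. The count fails in the second row.

| $(s_1,s_2)$ | case of Theorem 3.5 | $\theta$ | $\lim R(10,n)/n$ |
|---|---|---|---|
| $(4,3)$ | (a) | $7/3$ | $7/3$ |
| $(6,2)$ | (a) | $8/5$ | $2$ |
| $(6,3)$ | (b) | $7/5$ | $7/5$ |
| $(4,8)$ | (b) | $2/3$ | $2/3$ |
| $(10,2)$ | (c) | $8/9$ | $8/9$ |

**Example 4.3.** Consider $m=1000$ and $(s_1,s_2)=(230,17)$, the values used in [14, Example 4.1]. Since $230\cdot17\ge3000$, every stochastic matrix of nonnegative rank $3$ has sparse rank at most $14$, for every $n$. Since $233\cdot17<4000$, the sparse rank of a generic product with $\rho=4$ grows linearly in $n$.

**Example 4.4.** Let $V$ be a generic product with $m=30000$, $n=100$ and $\rho=3$, and let $s_1=15000$. For $s_2=6$, Theorem 3.8 gives $\mathrm{sr}(V)=6$. For $s_2=5$,
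$$45\le\mathrm{sr}(V)\le56.$$
The lower bound is Theorem 3.9(b) with $p=100$. For the upper bound, follow the proof of Theorem 3.9(c) with $(\sigma_1,\sigma_2)=(3,2)$. The first block needs $3$ atoms. The second needs at most $50+3$, by Lemma 2.3 applied to pairs of columns of $B$.

## 5 Concluding remarks

We have determined the growth rate of the maximal sparse rank for all sparsity levels. For generic data of nonnegative rank $\rho$, our results also give a rule for choosing these levels: an exact fit with rank independent of $n$ requires the product $s_1s_2$ to be about $\rho m$.

Three questions remain open. First, we do not know whether the term $C\log(n+1)$ in Theorem 3.5(c) can be replaced by a constant depending on $m$. By Proposition 3.6, such a constant would have to be at least exponential in $m$. Second, our results do not locate the threshold inside the window $\rho m/(s_1+\rho-1)\le s_2<\rho m/s_1$, which contains at most one integer when $s_1\ge\rho\sqrt m$. Third, the slope below the threshold is undetermined when $s_1$ does not divide $m$, or when $n$ is not small compared with $m$.

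## References

[1] A. Blum, S. Har-Peled and B. Raichel, Sparse approximation via generating point sets, arXiv:1507.02574.

[2] N. Gillis, Sparse and unique nonnegative matrix factorization through data preprocessing, arXiv:1204.2436.

[3] T. Hofmann, Probabilistic latent semantic indexing, Proc. ACM SIGIR, 1999.

[4] R. Krone and K. Kubjas, Uniqueness of nonnegative matrix factorizations by rigidity theory, arXiv:1902.02868.

[5] D. D. Lee and H. S. Seung, Learning the parts of objects by non-negative matrix factorization, Nature 401 (1999).

[6] R. McNaughton, Scheduling with deadlines and loss functions, Management Sci. 6 (1959).

[7] N. Nadisic, A. Vandaele, J. E. Cohen and N. Gillis, Sparse separable nonnegative matrix factorization, arXiv:2006.07553.

[8] A. Pór, Universality of vector sequences and universality of Tverberg partitions, arXiv:1805.07197.

[9] A. Postnikov, Permutohedra, associahedra, and beyond, Int. Math. Res. Not. (2009).

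[10] J. Richter-Gebert, B. Sturmfels and T. Theobald, First steps in tropical geometry, Contemp. Math. 377 (2005).

[11] R. Rubinstein, M. Zibulevsky and M. Elad, Double sparsity: learning sparse dictionaries for sparse signal approximation, IEEE Trans. Signal Process. 58 (2010).

[12] M. Sitharam, M. Tarifi and M. Wang, An incidence geometry approach to dictionary learning, arXiv:1402.7344.

[13] B. Sturmfels and A. Zelevinsky, Maximal minors and their leading terms, Adv. Math. 98 (1993).

[14] G. Xiao, Z.-J. Bai and W.-K. Ching, A column-wise update algorithm for sparse stochastic matrix factorization, arXiv:2110.10412.
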